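# Deterministic Average Consensus under Unbounded Link-Wise DoS Attacks without Acknowledgements: Three Broadcast Levels Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many quantization levels uncertain nonlinear agents need to agree on the average of their initial outputs when a Denial-of-Service (DoS) attacker acts on each link separately. The network is a strongly connected digraph, known at design time, and each agent broadcasts one symbol per sampling period. There are no acknowledgements, and packets may be delayed but not reordered. Each link need only deliver infinitely often. For strict-feedback agents with bounded-input-bounded-state internal dynamics, bounded disturbances with bounded derivatives, and initial states in a given compact set, a three-level output-feedback protocol achieves exact average consensus. Conversely, on every such graph with $N$ agents and initial outputs ranging over $[-C,C]$, every deterministic two-level protocol can be forced to an asymptotic error of at least $C/(2N)$, even without delays. This constant is sharp on delay-free complete graphs. A single two-level agent already rules out exact average consensus. If outages and delays are bounded, two levels suffice.

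## I. Introduction

Dynamic quantization allows agents to exchange real numbers through a small alphabet, provided that every encoder stays in step with its decoders. A DoS attack destroys this synchronization, and the usual repair is an acknowledgement channel that the attacker cannot reach. It is therefore natural to ask what data rate consensus requires when no such channel exists.

### A. Literature Review

Li *et al.* [2] reached average consensus on reliable undirected networks with a three-level quantizer and a decaying scale. Feng and Ishii [3] and Feng *et al.* [4] treated linear agents under DoS attacks by zooming out during attacks. Lin and Ling [5] studied finite-rate consensus of linear agents whose links are attacked asynchronously.

Our starting point is the theorem of Ran, Feng, Li, and Xie [1, Theorems 1 and 2]. Their zooming-in and holding scheme gives practical consensus of uncertain nonlinear agents with three levels. It assumes an undirected graph, instantaneous acknowledgements, no delay, an attack that hits all links together, and a bound on consecutive losses. Removing the first four assumptions is listed there as future work. Three levels are described in [1] as the lowest data rate, but no lower bound is proved.

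Some of these assumptions have been relaxed for scalar agents. Olshevsky [6] used neighbor-specific ternary messages on time-varying undirected graphs whose core links recur within a bounded time. Finite-rate averaging on digraphs with reliable links is treated in [7], [8]. On lossy digraphs, running sums [9] avoid acknowledgements but use real-valued packets. The quantized algorithm in [10] assumes random losses and error-free feedback channels.

Related questions arise for point-to-point data links, beginning with the alternating bit protocol [11]. Fekete and Lynch [12] showed that headers are unavoidable on lossy asynchronous channels. Engelhardt and Moses [13] showed that single-bit messages cannot notify a receiver of one of three values over an asynchronous duplicating channel. These are the closest precedents of our lower bounds. They do not settle the present problem, in which agents share a clock, form an arbitrary network, and need only be correct in the limit.

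### B. Main Contribution

*The main result is that, without acknowledgements or a bound on outages, deterministic average consensus needs exactly three broadcast levels on every known strongly connected digraph.*

1. Theorem 1 strengthens the main theorem of [1], with the same agents and the same number of levels.

| | [1] | Theorem 1 |
|---|---|---|
| Graph | undirected, connected | directed, strongly connected |
| Attack | all links together | each link separately |
| Consecutive losses | bounded | finite, with no bound |
| Acknowledgements | required | none |
| Delays | none | finite, order-preserving |
| Consensus | practical | exact, on the initial average |

2. Theorem 2 shows that two levels cannot give even practical average consensus in this setting. It also shows that exact average consensus fails if one agent has only two symbols, even if that agent may also stay silent.

3. Theorem 3 shows that the error bound in Theorem 2 is sharp on delay-free complete graphs. It also shows that two levels suffice under the bounded outages assumed in [1].

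Section II formulates the problem. Sections III and IV treat three and two levels. Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Notation

The Euclidean norm is $\|\cdot\|$. We write $\lceil x\rfloor^a=|x|^a\operatorname{sign}(x)$ and $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$. Let $q(x)=1$ for $x\ge0$ and $q(x)=-1$ otherwise. Addition and subtraction modulo 3 on $\{-1,0,1\}$ are denoted by $\oplus$ and $\ominus$. Discontinuous differential equations are understood in the sense of Filippov, with $\operatorname{sign}(0)=[-1,1]$.

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without self-loops on $\mathcal V=\{1,\dots,N\}$, where $N\ge2$. The link $(j,i)$ carries packets from $j$ to $i$, and $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. Paths and cycles are directed and simple. Their weight is the sum of their link weights.

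The following lemma is the existence theorem for live and safe markings [14]; see also [15]. We include a proof.

*Lemma 1: If $\mathcal G$ is strongly connected, there are weights $m_{ji}\in\{0,1\}$ such that every cycle has weight at least 1 and every link lies on a cycle of weight exactly 1.*

*Proof:* Consider the nonnegative integer weightings that give every cycle weight at least 1. Choose one that minimizes the sum of the weights of all cycles.

Suppose every cycle through $(j,i)$ has weight at least 2. Let $d(v)$ be the least weight of a path from $i$ to $v$, and put $m'_{uv}=m_{uv}+d(u)-d(v)\ge0$. This leaves all cycle weights unchanged, and $m'_{ji}=m_{ji}+d(j)\ge2$. Lowering $m'_{ji}$ by one keeps all cycle weights positive and decreases their sum, a contradiction. Thus every link lies on a cycle of weight 1, which also forces $m_{ji}\le1$. ∎

A link is *marked* if $m_{ji}=1$. The unmarked links contain no cycle. Let $\Lambda\le N$ be the largest number of nodes on a path of unmarked links.

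### C. Problem Formulation

As in [1], agent $i$ obeys

$$
\begin{aligned}
\dot x_{ij}&=f_{ij}(x_{i1},\dots,x_{ij})+x_{i,j+1},\quad 1\le j<r,\\
\dot x_{ir}&=f_{ir}(x_i,z_i,\omega_i)+u_i,\\
\dot z_i&=f_{i0}(x_i,z_i,\omega_i),\qquad y_i=x_{i1}.
\end{aligned}\tag{1}
$$

The functions $f_{ij}\in C^{r+1-j}$, $1\le j\le r$, and $f_{i0}\in C^1$ are unknown. Only $y_i$ is measured, without noise. The triangular change of coordinates $\rho_{ij}=y_i^{(j-1)}$ gives

$$
\dot\rho_{ij}=\rho_{i,j+1}\ \ (j<r),\qquad
\dot\rho_{ir}=F_i(\rho_i,z_i,\omega_i)+u_i,\qquad
\dot z_i=F_{i0}(\rho_i,z_i,\omega_i),\tag{2}
$$

with $F_i,F_{i0}\in C^1$. We write $\rho_{i,r+1}=F_i$. The initial states $(\rho_i(0),z_i(0))$ lie in given compact sets $\mathcal X\times\mathcal Z_i$, and $C>0$ bounds the first coordinate on $\mathcal X$.

*Assumption A1:* $\mathcal G$ is strongly connected and known to the designer.

*Assumption A2:* Each $\omega_i$ is locally absolutely continuous, and $\omega_i$ and $\dot\omega_i$ obey given bounds.

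*Assumption A3:* The internal dynamics are bounded-input-bounded-state stable in the sense used in [1]. That is, for every compact $\mathcal X^\dagger$, the state $z_i$ is bounded as long as $\rho_i$ remains in $\mathcal X^\dagger$, uniformly over $z_i(0)\in\mathcal Z_i$ and the disturbances in A2.

Slot $k\ge0$ begins at time $kT$. In that slot, agent $i$ processes the packets already received and then broadcasts one symbol $s_i(k)$ on all its outgoing links. The *number of levels* is the size of its alphabet. A receiver knows on which link a packet arrived. Packets carry no time stamps and are not acknowledged.

Packets may be lost or delayed, but each link preserves their order. Let $\tau_{ji}(k)\le k-1$ be the sending slot of the last packet from $j$ that reached $i$ before slot $k$. Put $\tau_{ji}(k)=-1$ if there is none. Thus $\tau_{ji}$ is nondecreasing. It is not known to the agents.

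*Assumption A4:* Every link delivers infinitely often, that is, $\tau_{ji}(k)\to\infty$.

The objective is *exact average consensus*:

$$
\lim_{t\to\infty}y_i(t)=y^*:=\frac1N\sum_{j=1}^Ny_j(0),\qquad i\in\mathcal V.\tag{3}
$$

*Remark 1 (Objective and DoS Model):* The consensus value must be specified for a data-rate bound to have meaning. Otherwise every agent could regulate its output to zero without communicating. The attacks in [1] satisfy A4. So do attacks whose outages grow arbitrarily fast and that never leave two links open together.

## III. Quantized Consensus with Three Levels

### A. Protocol Design

The protocol has three parts. A zooming-in recursion specifies a sequence of bits for each agent. A holding rule transports these bits. A local controller tracks the resulting estimate of $y^*$.

*1) Zooming-in.* Choose a spanning tree directed towards agent 1, and let $\mathcal T_i\subseteq\mathcal N_i$ be the children of $i$ in it. Choose also a spanning tree directed away from agent 1. In this second tree, agent $i$ has depth $d_i$ and, for $i\ne1$, parent $\pi(i)\in\mathcal N_i$.

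Fix $\gamma\in(1/2,1)$. Starting from the leaves of the first tree, define

$$
\beta_i(0)=C+\frac1{2\gamma-1}\sum_{j\in\mathcal T_i}\beta_j(0),\qquad
\beta_i(n)=\gamma^n\beta_i(0).\tag{4}
$$

Set $\chi_i(0)=0$ and, for $n\ge1$,

$$
\begin{aligned}
\Delta_i(n)&=q\Big(y_i(0)+\sum_{j\in\mathcal T_i}\chi_j(n-1)-\chi_i(n-1)\Big),\\
\chi_i(n)&=\chi_i(n-1)+(1-\gamma)\beta_i(n-1)\Delta_i(n).
\end{aligned}\tag{5}
$$

The bits of agent 1 are relayed along the second tree. Put $\Gamma_1(n)=\Delta_1(n)$. For $i\ne1$, put $\Gamma_i(1)=1$ and $\Gamma_i(n)=\Gamma_{\pi(i)}(n-1)$ for $n\ge2$. Then $\Gamma_i(n)=\Delta_1(n-d_i)$ for $n>d_i$.

Agent $i$ has to send the bits

$$
b_i(2n-1)=\Delta_i(n),\qquad b_i(2n)=\Gamma_i(n).\tag{6}
$$

It can compute $b_i(\nu)$ from $y_i(0)$ and the first $\nu-1$ bits of its in-neighbors.

*2) Holding.* A change of the broadcast symbol is called a *firing*. The direction of the change modulo 3 carries one bit, which is a standard signaling device. The firings are scheduled as in a marked graph [14].

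Agent $i$ keeps its own firing count $n_i$. For each $j\in\mathcal N_i$, it keeps a count $n_{ji}$ and the last received symbol $\hat s_{ji}(k)=s_j(\tau_{ji}(k))$. All symbols and counts are zero at $k=-1$.

The decoder leaves $n_{ji}$ unchanged if $\hat s_{ji}(k)=\hat s_{ji}(k-1)$. Otherwise it sets

$$
n_{ji}(k)=n_{ji}(k-1)+1,\qquad
\hat b_{ji}(n_{ji}(k))=\hat s_{ji}(k)\ominus\hat s_{ji}(k-1).\tag{7}
$$

The encoder fires in slot $k$ if and only if

$$
n_i(k-1)<n_{ji}(k)+m_{ji}\quad\text{for all }j\in\mathcal N_i.\tag{8}
$$

It then computes its next bit from the decoded bits and sets

$$
n_i(k)=n_i(k-1)+1,\qquad s_i(k)=s_i(k-1)\oplus b_i(n_i(k)).\tag{9}
$$

If (8) fails, it holds $n_i$ and repeats its previous symbol.

For $t\in[kT,(k+1)T)$, the reference $\xi_i(t)$ is the point closest to $y_i(0)$ in the interval

$$
\Big[\frac{\chi_1(n)-\beta_1(n)}N,\ \frac{\chi_1(n)+\beta_1(n)}N\Big],
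\qquad n=\max\{0,\lfloor n_i(k)/2\rfloor-d_i\}.\tag{10}
$$

Agent $i$ obtains this interval from the bits $\Gamma_i$ that it has already relayed.

*3) Local control.* We replace the linear extended state observer (ESO) of [1] by Levant's exact differentiator. The following known result is the only one we need about it.

*Lemma 2 [16], [17]: For each $r\ge1$ there are $l_1,\dots,l_{r+1}>0$ and $T_0>0$ such that every solution of*

$$
\begin{aligned}
\dot e_j&=e_{j+1}-l_j\lceil e_1\rfloor^{(r+1-j)/(r+1)},\quad 1\le j\le r,\\
\dot e_{r+1}&\in-l_{r+1}\operatorname{sign}(e_1)+[-1,1]
\end{aligned}\tag{11}
$$

*with $\max_j|e_j(0)|\le1$ vanishes for all $t\ge T_0$.*

The ESO starts from zero and is given by

$$
\begin{aligned}
\dot{\hat\rho}_{ij}&=\hat\rho_{i,j+1}+\frac{l_j}{\varepsilon^j}\lceil y_i-\hat\rho_{i1}\rfloor^{(r+1-j)/(r+1)}+\mathbf 1_{\{j=r\}}u_i,\quad 1\le j\le r,\\
\dot{\hat\rho}_{i,r+1}&=\frac{l_{r+1}}{\varepsilon^{r+1}}\operatorname{sign}(y_i-\hat\rho_{i1}).
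\end{aligned}\tag{12}
$$

Choose a Hurwitz polynomial $s^r+\alpha_rs^{r-1}+\dots+\alpha_1$. The control is

$$
u_i=M\operatorname{sat}\Big(\frac{\alpha_1\xi_i-\sum_{j=1}^r\alpha_j\hat\rho_{ij}-\hat\rho_{i,r+1}}M\Big).\tag{13}
$$

### B. Convergence Analysis

Since outages are unbounded, progress is measured in *epochs*. Put $k_0=0$. Let $k_{p+1}$ be the first slot $k$ with $\tau_{ji}(k)\ge k_p$ on every link, and let $p(t)=\max\{p:k_pT\le t\}$. Under A4, every $k_p$ is finite and $p(t)\to\infty$.

***Theorem 1:*** *Consider the agents (1) with the three-level protocol (4)–(10), (12), (13), and suppose A1–A3 hold. There is $M^\dagger$, and for each $M\ge M^\dagger$ there is $\varepsilon^\dagger>0$, both independent of the links of $\mathcal G$ and of the attack, with the following property. For every $\varepsilon\in(0,\varepsilon^\dagger]$, all initial states in $\mathcal X\times\mathcal Z_i$, and every order-preserving pattern of losses and delays satisfying A4:*

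- *the plant and observer states are bounded, and $\hat\rho_{ij}(t)=\rho_{ij}(t)$ for $1\le j\le r+1$ and $t\ge t_0$, where $t_0=O(\varepsilon)$;*
- *every bit is decoded correctly, and*

$$
|\xi_i(t)-y^*|\le\frac{2\beta_1(0)}N\,\gamma^{\,p(t)/(2\Lambda)-N};\tag{14}
$$

- *exact average consensus (3) holds. It is exponential if, for some $D$, $\tau_{ji}(k)\ge k-D$ for all links and all $k$.*

*Proof:* See Appendix A. ∎

*Remark 2 (Design Philosophy):* A receiver would lose a bit if the sender fired twice unobserved. Every link $(j,i)$ lies on a cycle with exactly one mark. Rule (8) therefore prevents $j$ from firing again until $i$ has seen the last firing and the effect has traveled around that cycle. The data symbols thus do the work of acknowledgements.

*Remark 3 (Convergence Rate):* One may replace $\mathcal G$ by any strongly connected spanning subgraph, and A4 is then needed only there. For a connected undirected graph, take a spanning tree with both link directions, two-color its nodes, and mark the links entering one color. Then $\Lambda=2$.

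Under the attacks of [1], each successful transmission completes an epoch. The bound (14) then contracts by $\gamma^{1/4}$ per success, independently of $N$. By comparison, the three-level parameters in [1, Theorem 2] give a zooming factor $\gamma_1>1-1/(2\sqrt N)$. This compares asymptotic rates only. For fixed $\gamma$, the prefactor in (14) amounts to a start-up period of $O(N)$ successes.

## IV. Quantized Consensus with Two Levels

### A. Lower Bounds

Fix the plants and disturbances. Suppose that each value in $[-C,C]$ is the output of an admissible initial state of each agent, and fix one such state per value.

An attack is *delay-free* if each packet is either lost or delivered before the next slot. Such an attack satisfies A4 when every link is open in infinitely many slots.

A *deterministic protocol* is any collection of causal rules of the following kind. The symbol broadcast by an agent in slot $k$, and its output up to time $kT$, are determined by its initial state and its record of earlier receptions. The record includes senders and slot numbers. The rules may use the graph, the plant models, a common clock, and unlimited memory. We assume that solutions exist for all time, since otherwise consensus already fails.

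***Theorem 2:*** *Suppose A1 holds and the initial outputs range over $[-C,C]$. Consider any deterministic broadcast protocol without acknowledgements.*

*(i) If every agent has two levels, there are initial outputs in $\{-C,0,C\}$, a delay-free attack satisfying A4, and an agent $i$ such that*

$$
\limsup_{t\to\infty}|y_i(t)-y^*|\ge\frac C{2N}.\tag{15}
$$

*(ii) Suppose one agent has two symbols and may also stay silent, where silence is indistinguishable from loss. Whatever the alphabets of the other agents, (3) fails for some initial outputs and some delay-free attack satisfying A4.*

*Proof:* See Appendix B. ∎

By Theorems 1 and 2, the least number of levels is three. This holds both for exact average consensus and for average consensus with arbitrarily small prescribed error.

### B. Discussion

The next result shows that Theorem 2 needs unbounded outages and that the constant in (15) cannot be increased in general.

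***Theorem 3:*** *Suppose A1–A3 hold, the initial states lie in $\mathcal X\times\mathcal Z_i$, and the agents share the slot counter.*

*(i) One two-level protocol without acknowledgements achieves (3) whenever $\tau_{ji}(k)\ge k-D$ for all links and all $k$, with $D$ finite and unknown.*

*(ii) If $\mathcal G$ is complete, then for every $\sigma>0$ a two-level protocol without acknowledgements gives $\limsup_{t\to\infty}|y_i(t)-y^*|\le C/(2N)+\sigma$ for all $i$, under every delay-free attack satisfying A4.*

*Proof:* By Proposition 3 in Appendix A, it suffices to generate references in $[-C,C]$ with suitable limits.

(i) In stage $h=1,2,\dots$, restart (4)–(6) and send the first $2h$ bits, each in a block of $h$ consecutive slots. At the end of a block, a receiver reads the last packet that has arrived, or $+1$ if there is none. At the end of the stage, it computes its reference from (10) with $n_i=2h$ and clips it to $[-C,C]$. For $h\ge D$, every bit is read correctly. Proposition 2 then shows that the references converge to $y^*$.

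(ii) Each agent $i\ge2$ rounds $y_i(0)$ to a point $\theta_i$ of a fixed finite grid in $[-C,C]$, with error at most $\sigma$. List all possible vectors $\theta=(\theta_2,\dots,\theta_N)$ as $w(1),w(2),\dots$.

Agent 1 starts with the symbol $q(y_1(0))$, which counts as its first firing. The others start with $+1$ and firing count zero. Each later firing reverses the sign. The firing rules are as follows.

- Agent 1 makes firing $n+1$ once it has seen firing $n$ of every other agent.
- Agent $i\ge2$ makes firing $n$ once it has seen firing $n$ of agent 1 and either $w_i(n)\ne\theta_i$ or it has since received $(-1)^n$ from some agent $j\ge2$.

The firings of agents 1 and $i$ alternate, so each counts the other's correctly. Suppose agent $i$ has seen firing $n$ of agent 1 but has not made its own. Every $j\ge2$ has then fired $n-1$ or $n$ times. As there are no delays, receiving $(-1)^n$ from $j$ certifies firing $n$ of $j$.

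If $w(n)\ne\theta$, some agent therefore fires, and by A4 all the others follow. If $w(n)=\theta$, nobody fires again.

Each agent uses the reference $\frac1N\big(\frac C2q(y_1(0))+\sum_{j\ge2}w_j(n)\big)$, where $n$ counts the firings of agent 1 that it knows of. It uses zero while $n=0$. This reference is eventually constant and within $C/(2N)+\sigma$ of $y^*$. ∎

## V. Example

Take three agents with links $(1,2)$, $(2,3)$, $(1,3)$, and $(3,1)$, and mark only $(3,1)$. Both cycles have weight 1. Let the initial outputs be $(1,-1,0.6)$, so that the first bits are $(1,-1,1)$. The attacker blocks $(1,3)$ in all slots before some $K\ge2$ and leaves the other links open.

| Slots | Agent that fires | $(s_1,s_2,s_3)$ |
|---|---|---|
| $0$ | 1 | $(1,0,0)$ |
| $1$ | 2 | $(1,-1,0)$ |
| $2,\dots,K$ | none | $(1,-1,0)$ |
| $K+1$ | 3 | $(1,-1,1)$ |
| $K+2$ | 1 | $(-1,-1,1)$ |

Agent 1 receives every packet addressed to it, yet it holds throughout the attack. Had it sent its second bit $+1$ during the outage, agent 3 would have seen the change $0\to-1$. It would then have decoded one bit $-1$ in place of two bits $+1$.

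## VI. Conclusions

On a known strongly connected digraph, three broadcast levels give exact semi-global average consensus of the agents (1) under A2–A4, without acknowledgements. No deterministic two-level protocol achieves even practical average consensus in this setting.

The design is computed from the graph, and progress stops if a link that it uses is cut forever. The lower bounds concern deterministic broadcast protocols. The least alphabet for unknown graphs, permanent link failures, or randomized protocols is not determined here.

## Appendix A: Proof of Theorem 1

Three propositions treat the three parts of the protocol.

*Proposition 1:* Under (7)–(9), all decoded bits are correct, and each agent knows the bits it needs when it fires. Moreover, $n_i(k_p)\ge\lfloor p/\Lambda\rfloor$.

*Proof of Proposition 1:* We show by induction on $k$ that decoding is correct and that, on every link,

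$$
n_{ji}(k)=n_j(\tau_{ji}(k)),\qquad n_i(k)\le n_{ji}(k)+m_{ji}.\tag{16}
$$

This holds at $k=-1$, with $\tau_{ji}(-1)=-1$. Suppose it holds at $k-1$. Then $n_v(k-1)\le n_u(k-1)+m_{uv}$ on every link $(u,v)$. By Lemma 1, some path from $i$ to $j$ has weight $1-m_{ji}$. Summing along it gives

$$
n_j(k-1)\le n_i(k-1)+1-m_{ji}\le n_{ji}(k-1)+1.
$$

Since $\tau_{ji}(k-1)\le\tau_{ji}(k)\le k-1$, agent $j$ fired at most once in the slots $(\tau_{ji}(k-1),\tau_{ji}(k)]$. If it did not fire, $\hat s_{ji}$ is unchanged. If it did, $\hat s_{ji}$ changes by exactly the transmitted bit modulo 3. Hence (7) decodes correctly, and the equality in (16) holds at $k$. The inequality follows from (8) and the monotonicity of $n_{ji}$.

At firing $\nu$ of agent $i$, (8) gives $n_{ji}\ge\nu-1$ for all $j\in\mathcal N_i$. Thus $b_i(\nu)$ can be computed.

For the last claim, let $\delta_i\in\{1,\dots,\Lambda\}$ be the largest number of nodes on an unmarked path ending at $i$. We show by induction on $p$ that, for $\nu\ge1$,

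$$
n_i(k_p)\ge\nu\quad\text{whenever}\quad(\nu-1)\Lambda+\delta_i-1\le p.\tag{17}
$$

For $p=0$, we have $\nu=\delta_i=1$. All links entering $i$ are then marked, so $i$ fires in slot 0.

For $p\ge1$, the induction hypothesis gives $n_j(k_{p-1})\ge\nu-1$ for every agent $j$. It gives $n_j(k_{p-1})\ge\nu$ if $(j,i)$ is unmarked, because then $\delta_j\le\delta_i-1$. By (16) and the definition of $k_p$, it follows that $n_{ji}(k_p)+m_{ji}\ge\nu$ for all $j\in\mathcal N_i$. Agent $i$ therefore makes firing $\nu$ in slot $k_p$ at the latest. This proves (17), and taking $\nu=\lfloor p/\Lambda\rfloor$ gives the claim. ∎

*Proposition 2:* Define $Y_i=y_i(0)+\sum_{j\in\mathcal T_i}Y_j$, so that $Y_1=Ny^*$. Then $|Y_i-\chi_i(n)|\le\beta_i(n)$ for all $i$ and $n$.

*Proof of Proposition 2:* For $n=0$, this follows from (4) by induction from the leaves. Suppose it holds at $n-1$ for all agents, and put $\beta=\beta_i(n-1)$. The argument of $q$ in (5) differs from $Y_i-\chi_i(n-1)$ by at most

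$$
\sum_{j\in\mathcal T_i}\beta_j(n-1)\le(2\gamma-1)\beta.
$$

If $\Delta_i(n)=1$, then $Y_i-\chi_i(n-1)\in[-(2\gamma-1)\beta,\beta]$. Subtracting $(1-\gamma)\beta$ gives $|Y_i-\chi_i(n)|\le\gamma\beta$. The case $\Delta_i(n)=-1$ is symmetric. ∎

*Proposition 3:* Under A2 and A3, $M^\dagger$ and $\varepsilon^\dagger$ can be chosen so that the first bullet of Theorem 1 holds for every piecewise constant reference with $|\xi_i|\le C$. Furthermore, there are $c,\lambda>0$ such that, for every $\theta\in[-C,C]$,

$$
|y_i(t)-\theta|\le ce^{-\lambda t}+c\int_0^te^{-\lambda(t-s)}|\xi_i(s)-\theta|\,ds.\tag{18}
$$

*Proof of Proposition 3:* We treat one agent and omit its index. Let $A$ be the companion matrix of the chosen Hurwitz polynomial, and let $B=[0,\dots,0,1]^{\rm T}$. Let $\mathcal X_1$ be the closed unit neighborhood of $\mathcal X$. There is $\varrho$ such that every solution of

$$
\dot\rho=A\rho+B\alpha_1\xi,\qquad|\xi|\le C,\tag{19}
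$$

starting in $\mathcal X_1$ satisfies $\|\rho\|\le\varrho$.

As long as $\|\rho\|\le\varrho+1$, A2 and A3 confine $(\rho,z,\omega)$ to a fixed compact set $\Omega$. Put

$$
M^\dagger=\alpha_1C+\max_\Omega\Big(\Big|\sum_{j=1}^r\alpha_j\rho_j\Big|+|F|\Big),
$$

and fix $M\ge M^\dagger$. Since $|u|\le M$ and $F\in C^1$, some $L\ge1$ bounds $\|\rho\|$, $\|\dot\rho\|$, $|F|$, and $|\dot F|$ while $\|\rho\|\le\varrho+1$. This $L$ is independent of $\varepsilon$ and $\xi$. Put $\kappa=\varepsilon L^{1/(r+1)}$, and choose $\varepsilon^\dagger$ so that $\kappa\le\min\{1,1/(LT_0)\}$.

Let $[0,t^*)$ be the maximal interval on which the solution exists and $\|\rho\|<\varrho+1$. The right-hand side of (12) has at most linear growth, so $t^*<\infty$ is possible only if $\|\rho\|$ reaches $\varrho+1$.

On $[0,t^*)$, the errors $e_j=\varepsilon^{r+1}(\hat\rho_j-\rho_j)$ satisfy (11), because $\varepsilon^{r+1}|\dot F|\le\kappa^{r+1}\le1$. Also, $|e_j(0)|\le\kappa^{r+1}\le\kappa^{r+2-j}$. The functions $\kappa^{-(r+2-j)}e_j(\kappa t)$ again satisfy (11). Lemma 2 therefore gives $e=0$ on $[t_0,t^*)$, where $t_0=\kappa T_0\le1/L$.

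Up to time $t_0$, the state $\rho$ moves by at most 1. Hence $t^*>t_0$ and $\rho(t_0)\in\mathcal X_1$. After $t_0$, the estimates are exact and the saturation in (13) is inactive. Thus $\rho$ obeys (19), so $\|\rho\|\le\varrho$ and $t^*=\infty$.

Finally, $\tilde\rho=\rho-[\theta,0,\dots,0]^{\rm T}$ satisfies $\dot{\tilde\rho}=A\tilde\rho+B\alpha_1(\xi-\theta)$ for $t\ge t_0$. Since $t_0\le1$ and $\rho$ is bounded, variation of constants gives (18). ∎

*Proof of Theorem 1:* By Proposition 1, the agents generate exactly the bits (6), whatever the attack. By Proposition 2, the interval (10) contains $y^*$. Hence $\xi_i$ lies between $y_i(0)$ and $y^*$, so $|\xi_i|\le C$. Moreover, $|\xi_i-y^*|\le2\beta_1(n)/N$.

Proposition 1 and $d_i\le N-1$ give $n\ge p(t)/(2\Lambda)-N$, which proves (14). Proposition 3 gives the first bullet. Under A4, $\xi_i(t)\to y^*$, so (18) with $\theta=y^*$ gives (3). If $\tau_{ji}(k)\ge k-D$, then $k_{p+1}\le k_p+D$, and (14) and (18) decay exponentially. ∎

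## Appendix B: Proof of Theorem 2

An encoder may vary its symbol with the clock in an arbitrary way. To handle this, fix a free ultrafilter $\mathcal U$ on the set of slots. We use only the following properties. Its members are infinite, it contains all cofinite sets, it is closed under finite intersections, and it contains exactly one part of every finite partition.

A *state* of an agent consists of an initial output and a finite record of receptions. If the agent receives nothing beyond this record, it sends a definite sequence of symbols. The *type* of the state is the unique symbol that this sequence takes on a set of slots in $\mathcal U$. Rules left undefined on records that cannot occur are extended arbitrarily.

### Proof of Part (i)

Call the symbols 0 and 1. Let $\ell\in\{0,1\}^N$ and $S\in\mathcal U$. An *$(\ell,S)$-successor* of a state of agent $i$ is obtained by appending a finite nonempty set of later slots from $S$ to its record. In each of these slots, the agent receives $\ell_j$ from every $j\in\mathcal N_i$. This relation is transitive and does not involve $\ell_i$.

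A set of states of a common type is *$\ell$-closed* if each member has an $(\ell,S)$-successor in the set for every $S\in\mathcal U$. A state is *$\ell$-settled* if it belongs to such a set. An $\ell$-settled state thus has, for every $S\in\mathcal U$, an $\ell$-settled $(\ell,S)$-successor of the same type.

*Proposition 4:* For every $\ell$ and $S_0\in\mathcal U$, every state has an $\ell$-settled $(\ell,S_0)$-successor.

*Proof of Proposition 4:* Let $\mathcal D$ be the nonempty set of its $(\ell,S_0)$-successors. Suppose that every member of $\mathcal D$ has an $(\ell,S)$-successor of type 0 for every $S\subseteq S_0$ in $\mathcal U$. Then the members of $\mathcal D$ of type 0 form a nonempty $\ell$-closed set.

Otherwise, there are $g\in\mathcal D$ and $S_1\subseteq S_0$ in $\mathcal U$ such that all $(\ell,S_1)$-successors of $g$ have type 1. These successors form a nonempty subset of $\mathcal D$. It is $\ell$-closed because $S\cap S_1\in\mathcal U$ for every $S\in\mathcal U$. ∎

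*Step 1: Two states per agent.* For each agent $i$, we maintain two states with different initial outputs in $\{-C,0,C\}$ and a common type $\ell_i$. They will always be *consistent*: if a record lists symbol $s$ from agent $j$ in slot $k$, then both states of $j$ send $s$ in slot $k$.

When agent $i$ is updated, let $S$ be the set of slots, later than all slots in all current records, in which both states of every $j\in\mathcal N_i$ send $\ell_j$. Then $S\in\mathcal U$. Replacing states of $i$ by $(\ell,S)$-successors preserves consistency. The new entries are correct by the choice of $S$, and the old entries remain correct by causality.

To start, give each agent $i\ge2$ two states with empty records and equal type. This is possible because there are three initial outputs and two types. For agent 1, take the three states with empty records and replace each by an $\ell$-settled $(\ell,S)$-successor. Keep two of equal type, and call that type $\ell_1$.

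*Step 2: Updates.* Visit the agents cyclically forever. At a visit to $i$, choose an $\ell$-settled $(\ell,S)$-successor for each of its two states, of type $\ell_i$ whenever possible.

- If the two successors have the same type, replace both states and set $\ell_i$ to that type.
- Otherwise, exactly one successor has type $\ell_i$. Replace only the corresponding state.

The second case uses the fact that there are only two symbols. In both cases the two states keep a common type, and at least one is replaced. Every agent therefore has a state that is replaced infinitely often.

*Step 3: Some agent $i^*$ has both states replaced infinitely often.* A change of $\ell_i$ replaces both states of $i$, so the claim holds if $\ell$ changes infinitely often.

Otherwise, let $i^*$ be the agent that makes the last change, or $i^*=1$ if there is no change. At that point both states of $i^*$ are settled for the final vector $\ell$ and have type $\ell_{i^*}$. At every later visit, both have settled successors of that type. Both are therefore replaced and remain settled.

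*Step 4: Two indistinguishable executions.* Pass to the limiting records. For each $i\ne i^*$, select one that is infinite. Combine these with either of the two infinite records of $i^*$, using the corresponding initial outputs. Open the links entering each agent exactly in the slots listed in its selected record.

By consistency and induction on the slot, each agent receives exactly that record. We obtain two executions under delay-free attacks satisfying A4. Any agent $i\ne i^*$ has the same initial state and record in both, and hence the same output. The two averages differ by at least $C/N$. Thus (15) holds in one of the executions. ∎

### Proof of Part (ii)

Let agent 1 have the symbols 0 and 1 and the silence option $\bot$. Types now lie in $\{0,1,\bot\}$. Fix the initial states of the other agents and keep the links among them open. In each slot, the attacker opens all or none of the links leaving agent 1, called the *forward* links. Independently, it opens all or none of the links entering agent 1, called the *backward* links.

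A *run* for $\theta\in[-C,C]$ is a finite execution of this kind with $y_1(0)=\theta$. Its type is that of the final state of agent 1. Its *view* is the word in $\{0,1,\bot\}$ that records what crossed the forward links in each slot, with $\bot$ for nothing. The view determines the behavior of all other agents.

Two distinct values are *confusable* if they have infinite executions with the same view that both satisfy A4. Confusable values contradict (3), since the averages differ. Suppose that there are none.

Two runs are *aligned* if they have the same view and type. We use three operations.

- *Padding* appends fully blocked slots. It preserves the type.
- A *refresh* appends slots in which the forward links are blocked and the backward links are open at least once.
- A *delivery* applies to aligned runs of type $b$ and any $S\in\mathcal U$. Pad both runs up to a slot of $S$ in which both send $b$, and open only the forward links in that slot. The runs remain aligned.

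A *$(b,S)$-extension* of a run is an extension, possibly empty, whose view gains only symbols $\bot$ and, in slots of $S$, symbols $b$. A value $\theta$ is *stalled at $(v,b)$* if there are a run for $\theta$ with view $v$ and a set $S\in\mathcal U$ such that every $(b,S)$-extension of that run has a refresh of type $b$. This notion is modeled on the locking sequences of inductive inference [18].

*Step 1: Only countably many values are stalled.* Suppose two values are stalled at the same $(v,b)$, with sets $S$ and $S'$. Refresh both runs to type $b$, pad them to equal length, and make a delivery in $S\cap S'$. The results are a $(b,S)$-extension and a $(b,S')$-extension, so this can be repeated forever. The two values would be confusable. Each of the countably many pairs $(v,b)$ therefore accounts for at most one value.

*Step 2: An aligned pair exists.* Let $\theta$ be a value that is not stalled at any pair. Every run for $\theta$ then has a $(\bot,S)$-extension with no refresh of type $\bot$. Blocking the forward links in the added slots changes nothing. Hence every run for $\theta$ has a refresh of type 0 or 1.

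Apply this to the empty runs of three such values and pad the results. Two of them are aligned, with a type in $\{0,1\}$.

*Step 3: Alignment can be maintained.* Let $R$ and $R'$ be aligned runs of type $b\in\{0,1\}$ for these two values. Let $S\in\mathcal U$ be the set of later slots in which both would send $b$ if agent 1 received nothing more.

The second value is not stalled, so $R'$ has a $(b,S)$-extension $R_1'$ with no refresh of type $b$. By Step 2, $R_1'$ has a refresh of type $1-b$.

Extend $R$ and $R'$ to the length of $R_1'$, keeping the backward links blocked. Open the forward links exactly where the view of $R_1'$ gains a symbol $b$. The resulting runs $R_0$ and $R_0'$ have type $b$ and the same view as $R_1'$.

Now take a refresh of $R_0$ of type 0 or 1. If its type is $b$, pair it with $R_0'$. Otherwise, pair it with the refresh of $R_1'$ of type $1-b$. After padding, the pair is aligned with a type in $\{0,1\}$, and the first run has gained a backward opening.

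Repeat Step 3 with the roles of the two runs alternating, and make a delivery after each repetition. In the limit, the views agree and both directions are open infinitely often in both executions. The two values are confusable, a contradiction. ∎
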